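# Cost of the Kramers Equation Algorithm with an Arbitrary Acceptance Rule for Free Field Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

The second order Langevin (L2MC, or Kramers equation) algorithm makes an accept/reject decision after every integration step. We ask how cheap it can be made if the Metropolis test is replaced by any rule, with unlimited memory, that keeps the distribution exact after every step. We answer this for free scalar field theory in $d$ dimensions, with constant step size and mixing angle, when first the volume $V$ and then the correlation length $\xi$ tend to infinity. Cost is measured as work per unit mean square displacement of the softest modes. For leapfrog integration the least possible cost is asymptotic to $c_*V^{5/4}\xi(\ln\xi)^{1/4}$, with $c_*\approx1.61\,[d(2d+1)]^{1/4}$. No rule therefore matches the cost $V^{5/4}\xi$ of Hybrid Monte Carlo. Neal's persistent uniform attains the optimum, constant included, at weak friction and when tuned so that a fraction $e^{-1/2}$ of its epochs contain no rejection. We obtain the same order for the integrated autocorrelations of quadratic soft-mode operators, in runs lasting any fixed number of autocorrelation times, and we treat higher-order integrators with sufficiently small steps.

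## 1 Introduction

Hybrid Monte Carlo (HMC) [1] tests for acceptance once, at the end of a long trajectory. The L2MC algorithm of Horowitz [2], also known as Metropolis-adjusted kinetic Langevin, tests after every step and reverses the momenta whenever the test fails. Kennedy and Pendleton [3] compared the two for free field theory. Treating successive tests as independent, they found costs of order $V^{5/4}\xi$ and $V^{5/4}\xi^{3/2}$, and traced the difference to the reversals. It is natural to ask how much of this loss is due to the Metropolis test, and how much to the requirement of being exact after every step.

Most of the loss can be avoided. Neal [4] proposed carrying the uniform random number of the test from one step to the next, so that it acts much like Creutz's demon [5]. Bou-Rabee [6] proved that this gives square-root dependence on the condition number for a class of log-concave distributions. Oberdörster [7] improved the dependence on dimension; for free fields his bound is $O\bigl(V^{1/4}\xi\,[\ln(V\xi)]^{9/4}\bigr)$ steps. In the other direction, [6, Proposition 2.4] shows that order $V^{1/6}\xi$ steps are needed on a Gaussian example, with either a fresh or a persistent uniform. These results leave open whether any logarithm is really present, and whether some other rule does better.

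In this paper we optimise over all rules. For free fields, with constant step size and mixing angle, and with $V\to\infty$ before $\xi\to\infty$, we show that the softest modes need of order $V^{1/4}\xi(\ln\xi)^{1/4}$ leapfrog steps to decorrelate. For the squared jump criterion used in the optimal tuning of HMC [8] we also find the exact constant, and show that the persistent uniform attains it. We make no independence assumption about the decisions.

The mechanism is as follows. The energy fluctuates along a discrete trajectory with some amplitude $s$, so a trajectory of length $\xi$ meets peaks of height $K=s\sqrt{2\ln\xi}$. HMC passes over these peaks without sampling them. An algorithm that is exact after every step must visit them, and may do so only with their Boltzmann weight. Its mean speed is therefore at most $e^{-K}$. This is a bottleneck argument of the kind known for lifted Markov chains [9, 10]. Here the bottlenecks are extremes of a Gaussian process [11], and they are continually altered by noise whose effect depends on the rule's own decisions.

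Section 2 defines the algorithms and their cost. Section 3 describes the energy along a trajectory, and Section 4 expresses autocorrelations in terms of the distance travelled. Section 5 proves the speed limits, and Section 6 shows that the persistent uniform saturates the first of them. The main results, Theorems 1 and 2, are in Section 7, and Section 8 contains our conclusions. One spectral estimate is deferred to an appendix.

## 2 Single-Step Algorithms

### 2.1 Free Fields and Integrators

On a periodic lattice of $V=L^d$ sites, a free field of mass $m=1/\xi\le1$ is a set of real oscillators,
$$H=\frac12\sum_p(\pi_p^2+\omega_p^2\phi_p^2),\qquad \omega_p^2=m^2+4\sum_{i=1}^d\sin^2\frac{\pi p_i}{L}.$$
We write $z=(\phi,\pi)$, let $\mu$ be the probability measure proportional to $e^{-H}$, and let $F$ be the momentum flip. As $V\to\infty$ the average of $\omega_p^{2q}$ over modes tends to a limit $\sigma_q(m)$, and we put $\sigma_q=\sigma_q(0)$.

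We use the parameterisation of [3]. One integration step $U$ of size $h$ acts on $(\omega\phi,\pi)$ as
$$\begin{pmatrix}\cos\kappa\omega h&\rho^{-1}\sin\kappa\omega h\\-\rho\sin\kappa\omega h&\cos\kappa\omega h\end{pmatrix},$$
where $\kappa$ and $\rho$ are smooth functions of $\omega h$ near zero, with
$$\kappa=1+O\bigl((\omega h)^2\bigr),\qquad \rho=1+\rho_*(\omega h)^q+O\bigl((\omega h)^{q+2}\bigr).$$
We assume that $q\ge2$ and $\rho_*\ne0$. Leapfrog has $q=2$ and $\rho_*=-1/8$. The $n$th Campostrini scheme has $q=2n+2$, and its coefficient $\rho_*$ is tabulated in [3] for $n\le8$.

We take $h\le h_0$, where $h_0\le1$ depends only on $d$ and the integrator. We choose $h_0$ so that, for all frequencies that occur, $\kappa\omega h\le\frac12$ and each of $\kappa$, $\rho$ and $(1-\rho^{-2})/(2\rho_*(\omega h)^q)$ lies in $[\frac12,2]$.

The notation $\lesssim$ and $O(\cdot)$ hides constants that depend only on $d$, the integrator, and the auxiliary parameters $\beta,\delta,K,\tau$ where these appear. The phrase *in the limit* always means $V\to\infty$ followed by $\xi\to\infty$. Thus $f\to a$ in the limit means $\lim_\xi\limsup_V|f-a|=0$.

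### 2.2 Acceptance Rules

Fix $h$ and a mixing angle $\vartheta\in[0,\pi/2]$, and put
$$g=1-\cos\vartheta,\qquad \gamma=g/h.$$
We call $\gamma$ the friction. A *single-step algorithm* is a process $z_j$, adapted to a filtration $\mathcal F_j$, whose $j$th step has two parts.

1. *Decision.* The point $z_{j-1}$ is replaced by a point $z_j'$ of the form $U^\varepsilon z_{j-1}$ or $FU^\varepsilon z_{j-1}$, with $\varepsilon\in\{-1,0,1\}$. The choice is $\mathcal F_{j-1}$-measurable and otherwise arbitrary.
2. *Partial momentum refreshment.* The point $z_j$ is obtained from $z_j'$ by $\pi\mapsto\pi\cos\vartheta+\eta_j\sin\vartheta$. The noise $\eta_j$ is standard Gaussian, $\mathcal F_j$-measurable, and independent of $\mathcal F_{j-1}$.

The algorithm is *exact* if $z_0$ and every $z_j'$ have distribution $\mu$. Every $z_j$ then has distribution $\mu$ too.

The rule may inspect the whole history, use auxiliary random variables, and depend on $j$, $V$ and $m$. We require neither the Markov property nor detailed balance. An exact algorithm restarted at any fixed step is again an exact algorithm.

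### 2.3 Special Cases

Let $\delta H=H(Uz)-H(z)$, and let $\mathcal E$ be an independent exponential variable of mean one. Consider the decision
$$(z,\mathcal E)\mapsto\begin{cases}(Uz,\ \mathcal E-\delta H)&\text{if }\delta H<\mathcal E,\\(Fz,\ \mathcal E)&\text{otherwise.}\end{cases}$$
This map is $F$ composed with a volume-preserving involution of $\{\mathcal E>0\}$ that conserves $H+\mathcal E$. It therefore preserves the joint distribution of $z$ and $\mathcal E$ [4, 6].

- Drawing a new $\mathcal E$ at every step gives L2MC.
- Drawing a new $\mathcal E$ only at the start of each *epoch* of $n_0$ steps gives the *persistent uniform* algorithm, in the form studied in [6, 7].

HMC is not a single-step algorithm, because the intermediate points of its trajectories do not have distribution $\mu$. Langevin trajectories with one final test [12] and schemes that look several steps ahead [13] also lie outside the class.

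### 2.4 Cost

Let $\mathfrak S$ be the set of the $N=\lceil V^{2/3}\rceil$ modes of lowest frequency, which we call *soft*. Their frequencies tend uniformly to $m$ as $V\to\infty$. We use many modes because a rule that sees the whole configuration could be tailored to any one of them. Define
$$C(n)=\frac1N\sum_{p\in\mathfrak S}\omega_p^2\langle\phi_p(0)\phi_p(n)\rangle,\qquad \mathfrak C=V\inf_{n\ge1}\frac{n}{1-C(n)}.\tag{1}$$
Each step is charged $V$, whatever its outcome. Since $1-C(n)$ is half the mean square displacement of $\omega_p\phi_p$, the cost $\mathfrak C$ is the squared jump criterion with the lag optimised. In particular, work at least $\mathfrak C/2$ is needed before $C(n)$ can fall to $\frac12$.

## 3 The Energy Along a Trajectory

### 3.1 Removing the Momentum Flips

Apply $F$ to the state and to the noise whenever an odd number of flips has occurred. Since $FUF=U^{-1}$, the decisions become
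$$z_j'=U^{\varepsilon_j}z_{j-1},\qquad \varepsilon_j\in\{-1,0,1\}.$$
The fields $\phi$ are unchanged. The parity is known before $\eta_j$ is drawn, so the new noise is still standard Gaussian and independent of $\mathcal F_{j-1}$. We use this description from now on, and call $X_j=\varepsilon_1+\dots+\varepsilon_j$ the *position* along the trajectory. Exactness enters only through the following property.

**(E)** The point $z_0$ has distribution $\mu$, and every $F$-invariant function has at each $z_j$ and $z_j'$ the distribution that it has under $\mu$.

### 3.2 The Energy Landscape

Write $\kappa_p,\rho_p$ for the values of $\kappa,\rho$ at $\omega_ph$, and put $x_p=\rho_p\omega_p\phi_p$ and $\nu_p=\kappa_p\omega_p$. Then $U$ rotates $(x_p,\pi_p)$ through the angle $\nu_ph$, and so conserves $\tilde H=\frac12\sum(x_p^2+\pi_p^2)$. Define $s>0$ and weights $w_p$ by
$$\rho_p^{-2}-1=2sw_p,\qquad \sum_pw_p^2=1.$$
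Then $|w_p|\lesssim V^{-1/2}$, and
$$s^2=\rho_*^2h^{2q}\sum_p\omega_p^{2q}\,\bigl(1+O(h^2)\bigr),\qquad V^{1/(2q)}h\lesssim s^{1/q}.\tag{2}$$
The difference $W=H-\tilde H=s\sum w_px_p^2$ depends on $\phi$ alone. We split it as $W=s(Q+b_0)$, where
$$Q=\frac12\sum_pw_p(x_p^2+\pi_p^2),$$
$$b_t=\sum_pw_p\Bigl[\tfrac12(x_p^2-\pi_p^2)\cos2\nu_pt+x_p\pi_p\sin2\nu_pt\Bigr].$$
These satisfy $Q\circ U=Q$, $b_t\circ U=b_{t+h}$ and $b_t\circ F=b_{-t}$.

Under $\mu$ the $x_p$ and $\pi_p$ are independent centred Gaussians of variances $\rho_p^2$ and $1$. Hence
$$\langle b_t\rangle=-s\sum_pw_p^2\rho_p^2\cos2\nu_pt.$$
Let $V\to\infty$ at fixed $m$, with $s\to s_\infty<\infty$, so that $h\to0$. On bounded intervals of $t$ we then have
$$\langle b_t\rangle\to-s_\infty r(t)\ \text{ uniformly},\qquad b_t-\langle b_t\rangle\Rightarrow Y(t).\tag{3}$$
Here $Y$ is the centred stationary Gaussian process with covariance
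$$r(t)=\frac1{\sigma_q(m)}\int\frac{d^dk}{(2\pi)^d}\,\omega(k)^{2q}\cos2\omega(k)t,\qquad \omega(k)^2=m^2+4\sum_i\sin^2\frac{k_i}2,$$
and the convergence is in law in the space of continuous functions. Indeed, the finite-dimensional distributions converge by Lyapunov's central limit theorem, and tightness follows from $\operatorname{Var}(b_t-b_{t'})\lesssim|t-t'|^2$.

Uniformly in $m\le1$ we have
$$|r''(0)|\lesssim1,\qquad |r(t)|\lesssim|t|^{-1/2}.\tag{4}$$
The first bound holds because the frequencies are bounded. The second is proved in Appendix A.

### 3.3 The Effect of Momentum Refreshment

The landscape after $j$ steps, referred to the original position, is $B_j(t)=b_{t-hX_j}(z_j)$. When the friction is small it changes slowly, whatever the rule does.

**Lemma 1.** *Consider $\ell$ steps of an exact algorithm, with $T=\ell h\ge1$, and put*
$$\Delta=\max_{j\le\ell}\ \sup_{|t|\le T+1}|B_j(t)-B_0(t)|.$$
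*For each $\beta\ge2$,*
$$\|\Delta\|_\beta\lesssim T^{1/\beta}\bigl(\sqrt{g\ell}+g\ell\bigr),\qquad \Bigl\|\max_{j\le\ell}|Q(z_j)-Q(z_0)|\Bigr\|_2\lesssim\sqrt{g\ell}+g\ell.$$

*Proof.* We have $B_{j-1}(t)=b_{t'}(z_j')$ with $t'=t-hX_j$, so only the refreshment changes the landscape. Put $w_p^{\rm c}=w_p\cos2\nu_pt'$ and $w_p^{\rm s}=w_p\sin2\nu_pt'$. With $(x,\pi)$ evaluated at $z_j'$ and $\eta=\eta_j$,
$$\begin{aligned}B_j(t)-B_{j-1}(t)={}&\tfrac12\sin^2\vartheta\sum w_p^{\rm c}(\pi_p^2-1)-g\sum w_p^{\rm s}x_p\pi_p\\&+\sin\vartheta\sum(w_p^{\rm s}x_p-w_p^{\rm c}\pi_p\cos\vartheta)\eta_p-\tfrac12\sin^2\vartheta\sum w_p^{\rm c}(\eta_p^2-1).\end{aligned}$$
We use $\sin^2\vartheta\le2g$ and the Sobolev inequality
$$\sup_I|f|^\beta\lesssim\int_I\bigl(|f|^\beta+|f'|^\beta\bigr)\qquad(|I|\ge1).\tag{5}$$
Differentiating in $t$ only exchanges sines and cosines and introduces bounded factors $\pm2\nu_p$. Each estimate below for fixed $t$ therefore holds for the derivative as well.

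The first line is bounded in modulus by $gG(z_j')$, where
$$G=\sup_{|t'|\le2T+1}\Bigl(\Bigl|\sum w_p^{\rm c}(\pi_p^2-1)\Bigr|+\Bigl|\sum w_p^{\rm s}x_p\pi_p\Bigr|\Bigr).$$
For fixed $t'$ both sums have independent centred terms under $\mu$, and have $L^\beta$ norms $O(1)$ because $\sum w_p^2=1$. The function $G$ is $F$-invariant, so (5) and (E) give $\|G(z_j')\|_\beta\lesssim T^{1/\beta}$. The first lines thus contribute $O(g\ell T^{1/\beta})$ to $\|\Delta\|_\beta$.

The second line is a martingale difference, since $z_j'$ and $X_j$ are $\mathcal F_{j-1}$-measurable. Its first term is conditionally Gaussian with variance at most $4g\sum w_p^2(x_p^2+\pi_p^2)$, so by (E) it has $L^\beta$ norm $O(\sqrt g)$. Its second term has norm $O(g)$. For each $t$, the Burkholder–Davis–Gundy and Minkowski inequalities bound the $L^\beta$ norm of the running maximum of the martingale by $O(\sqrt{g\ell})$. By (5), the supremum over $t$ costs a factor $O(T^{1/\beta})$.

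For $Q$ the same calculation applies with $w_p^{\rm c}=-w_p$ and $w_p^{\rm s}=0$, and no supremum over $t$ is needed. ∎

## 4 Autocorrelation Functions

### 4.1 Decoupling the Soft Modes

Let $\mathsf R(\alpha)$ be the rotation $\left(\begin{smallmatrix}\cos\alpha&\sin\alpha\\-\sin\alpha&\cos\alpha\end{smallmatrix}\right)$, and let $D=\operatorname{diag}(1,\cos\vartheta)$. Apart from terms linear in the noise, $n$ steps multiply $(x_p,\pi_p)$ by the update matrix
$$\mathfrak A_p=D\,\mathsf R(\nu_ph\varepsilon_n)\cdots D\,\mathsf R(\nu_ph\varepsilon_1).$$
Let $R_p\in[-1,1]$ be its upper left entry, and put $\Omega_p=\omega_p^2\phi_p^2-1$.

The decisions carry too little information to steer many modes at once. The following argument is borrowed from information-theoretic bounds in learning theory [14].

**Lemma 2.** *For every exact algorithm and every $n$,*
$$C(n)=\frac1N\sum_{p\in\mathfrak S}\langle R_p\rangle+O\bigl(\sqrt{n/N}\bigr),$$
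$$\frac1{2N}\sum_{p\in\mathfrak S}\langle\Omega_p(0)\Omega_p(n)\rangle=\frac1N\sum_{p\in\mathfrak S}\langle R_p^2\rangle+O\bigl(\sqrt{n/N}\bigr).$$

*Proof.* Let $\mathcal D_p$ consist of the initial values and the $n$ noise components of mode $p$, and let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$. The $\mathcal D_p$ are independent, so the mutual informations satisfy
$$\sum_{p\in\mathfrak S}I(\varepsilon;\mathcal D_p)\le I\bigl(\varepsilon;(\mathcal D_p)_{p\in\mathfrak S}\bigr)\le n\ln3.$$
Let $P_p$ be the joint law of $(\varepsilon,\mathcal D_p)$, and let $P_p'$ be the product of its marginals. Relative entropy dominates $\int(\sqrt{dP_p}-\sqrt{dP_p'})^2$. The Cauchy–Schwarz inequality therefore gives
$$\Bigl|\int f\,dP_p-\int f\,dP_p'\Bigr|^2\le2\,I(\varepsilon;\mathcal D_p)\int f^2\,(dP_p+dP_p').$$

Take $f=\omega_p^2\phi_p(0)\phi_p(n)$ or $f=\frac12\Omega_p(0)\Omega_p(n)$. Both are functions of $(\varepsilon,\mathcal D_p)$, and both have bounded second moments under $P_p$ by (E).

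Under $P_p'$, and given $\varepsilon$, the variable $x_p(n)$ is $R_px_p(0)$ plus an independent centred Gaussian. Its variance is at most $\max(1,\rho_p^2)$, because rotations and refreshments preserve the standard Gaussian law. So the second moments are again bounded, and the means of $f$ are $\langle R_p\rangle$ and $\langle R_p^2\rangle$ respectively. Averaging over $p$ and using Cauchy–Schwarz once more gives the result. ∎

### 4.2 Bounds on the Update Matrix

Define
$$\lambda=\max_{\tau>0}\frac{1-\cos\tau}{\tau}=0.7246\ldots,$$
and let $\tau_*=2.331\ldots$ be the point where the maximum is attained. We measure the distance travelled by
$$\mathfrak X(\ell)=\sup_{0\le j-i\le\ell}\langle|X_j-X_i|\rangle.$$

**Lemma 3.** *Let $\alpha=\nu_ph$. For all $n,\ell\ge1$,*
$$1-R_p\le\alpha^2n\min(n,1/g),\tag{6}$$
$$\langle1-R_p\rangle\le\alpha\,\lceil n/\ell\rceil\,(\lambda+g\ell)\,\mathfrak X(\ell).\tag{7}$$

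*Proof.* Apply the factors of $\mathfrak A_p$ in turn to $(1,0)$, and let $(v_j,v_j')$ be the vector after $j$ steps. It stays in the unit disc. From $|v_j'|\le(1-g)(|v_{j-1}'|+\alpha)$ we get $|v_j'|\le\alpha\min(j,1/g-1)$. Summing the inequalities $|v_j-v_{j-1}|\le\frac12\alpha^2+\alpha|v_{j-1}'|$ gives (6).

For (7), divide the steps into $\lceil n/\ell\rceil$ blocks of at most $\ell$ steps, and in each block measure $X_j$ from the start of the block. The product over a block of $k$ steps equals
$$\mathsf R(\alpha X_k)D_k\cdots D_1,\qquad D_j=\mathsf R(-\alpha X_j)\,D\,\mathsf R(\alpha X_j).$$
We have $\|D_j-D\|=g|\sin\alpha X_j|$, and all the factors are contractions. Replacing every $D_j$ by $D$ therefore changes $R_p$ by at most $g\alpha\sum_j|X_j|$ for each block.

What remains is a product of matrices $D$ and of one rotation for each block. Follow the quantity $\arccos v$ as these act on $(v,v')$. The matrix $D$ leaves it unchanged. A rotation changes it by at most the angle of rotation, because $\arccos v$ is the spherical distance from $(1,0,0)$ to $(v,v',\sqrt{1-v^2-v'^2})$. At the end, therefore,
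$$1-v\le\lambda\arccos v\le\lambda\alpha\sum_{\rm blocks}|X_k|.$$
Adding the replacement error and taking expectations gives (7). ∎

## 5 Speed Limits

### 5.1 Small Step Sizes

The following estimate is the source of the logarithm.

**Proposition 1.** *Fix $0<\delta<\frac18$, and let $\xi$ be sufficiently large, depending on $\delta$. Consider any sequence of exact algorithms with $V\to\infty$, $s\to s_\infty\le(\ln\xi)^2$ and $\gamma\le\xi^{\delta-1}$. Put*
$$\ell=\lfloor\xi^{1-2\delta}/h\rfloor,\qquad u=\sqrt{2(1-4\delta)\ln\xi}.$$
*Then*
$$\limsup_{V\to\infty}\ \mathfrak X(\ell)/\ell\le e^{-us_\infty}+\xi^{-\delta/30}.$$

*Proof.* We bound $\langle\max_{j\le\ell}|X_j|\rangle$ by a quantity that does not depend on the rule. By restarting, the same quantity bounds $\mathfrak X(\ell)$. Put $\zeta=\xi^{-\delta/8}$ and $\zeta'=\xi^{-\delta/20}$, and let $\Psi(u)$ be the probability that a standard Gaussian exceeds $u$.

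*The landscape hardly changes.* Since $g\ell\le\xi^{-\delta}$, Lemma 1 with $\beta=4/\delta$ gives $\|\Delta\|_\beta\lesssim\xi^{-\delta/4}$. By Markov's inequality,
$$\Pr(\Delta>\zeta)\lesssim\xi^{-1/2}.\tag{8}$$

*Almost every long stretch contains its share of peaks.* Let $T'=\xi^{1-3\delta}$ and $\ell'=\lfloor T'/h\rfloor$. Divide the positions $1,2,\dots,\ell$ into consecutive cells of $\ell'$ positions, discarding any remainder, and do likewise for the negative positions. Call position $i$ *high* if $B_0(ih)>u-\zeta$. Call a cell *bad* if it has fewer than $(1-\zeta')\ell'\Psi(u)$ high positions.

Consider a cell other than the two next to the origin. By (3) and (4), $|\langle b_t\rangle|<\zeta$ throughout the cell for large $V$. A position is therefore high whenever $b_t-\langle b_t\rangle>u$ there. By (3) and bounded convergence, the first two moments of the fraction of such positions tend to those of
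$$Z=\frac1{T'}\int_0^{T'}\mathbf 1\{Y(t)>u\}\,dt.$$
The mean of $Z$ is $\Psi(u)\gtrsim\xi^{4\delta-1}/u$.

The covariance of two of the indicators at separation $t$ is at most $\Psi(u)$. By Plackett's identity for the bivariate normal distribution, it also equals
$$\int_0^{r(t)}\frac{e^{-u^2/(1+v)}}{2\pi\sqrt{1-v^2}}\,dv.$$
For $t\ge\xi^{\delta/2}$ we have $|r(t)|\lesssim\xi^{-\delta/4}$, so this integral is $O(\xi^{-\delta/4}e^{-u^2})=O(\xi^{-\delta/4}u^2\Psi(u)^2)$. Hence
$$\frac{\operatorname{Var}Z}{\Psi(u)^2}\lesssim\frac{\xi^{\delta/2}}{T'\Psi(u)}+u^2\xi^{-\delta/4}\lesssim u^2\xi^{-\delta/4}.$$
By Chebyshev's inequality the cell is bad with probability at most $\xi^{-\delta/10}$, once $\xi$ and then $V$ are large. The number $\mathcal B$ of bad cells thus satisfies
$$\langle\mathcal B\rangle\le2+2(\ell/\ell')\xi^{-\delta/10}.\tag{9}$$

*Exactness limits the visits to the peaks.* Let $\mathcal N$ be the number of steps $1\le j\le\ell$ with $b_0(z_j)>u-2\zeta$. The function $b_0$ is $F$-invariant, so (E) and (3) give
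$$\langle\mathcal N\rangle/\ell\to\Psi(u-2\zeta+s_\infty).\tag{10}$$

Suppose that $\Delta\le\zeta$. Whenever $X_j$ is a high position we have $b_0(z_j)=B_j(hX_j)>u-2\zeta$. So $\mathcal N$ is at least the number of distinct non-zero high positions visited. The position changes by at most one at each step, so reaching $X_j$ requires visiting every position of $\lfloor|X_j|/\ell'\rfloor$ cells. It follows that
$$\max_{j\le\ell}|X_j|\le\ell'(1+\mathcal B)+\frac{\mathcal N}{(1-\zeta')\Psi(u)}.$$
If $\Delta>\zeta$ we use $|X_j|\le\ell$ instead. Equations (8), (9) and (10) now give
$$\limsup_{V\to\infty}\frac{\mathfrak X(\ell)}\ell\le\frac{\Psi(u-2\zeta+s_\infty)}{(1-\zeta')\Psi(u)}+O(\xi^{-\delta/10}).$$
Finally we use $\Psi(v+s)\le e^{-vs}\Psi(v)$ for $s\ge0$, and $\Psi(u-2\zeta)=(1+O(\zeta u))\Psi(u)$. Since $s_\infty\le(\ln\xi)^2$, the first term on the right is at most $e^{-us_\infty}+O(\xi^{-\delta/20})$. ∎

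### 5.2 Large Step Sizes

Proposition 1 does not cover step sizes for which $s$ grows with $V$. For these we use a virial identity.

**Proposition 2.** *Every exact algorithm satisfies $h\,\mathfrak X(\ell)\lesssim(1+h\ell+g\ell)/s$.*

*Proof.* Let $y=\sum w_px_p\pi_p$. For $\varepsilon\in\{-1,0,1\}$ we have $y\circ U^\varepsilon-y=\varepsilon G_1-|\varepsilon|G_2$, where
$$G_1=\frac12\sum w_p(\pi_p^2-x_p^2)\sin2\nu_ph,\qquad G_2=\sum w_px_p\pi_p(1-\cos2\nu_ph).$$
The mean of $G_1$ under $\mu$ is
$$\bar G_1=s\sum w_p^2\rho_p^2\sin2\nu_ph\gtrsim sh\,\frac{\sum\omega_p^{2q+1}}{\sum\omega_p^{2q}}\gtrsim sh.$$
The $L^2(\mu)$ norms of $G_1-\bar G_1$ and $G_2$ are $O(h)$, and that of $y$ is $O(1)$. The moduli of these three functions are $F$-invariant, so by (E) the same bounds hold at every step.

The refreshment changes $y$ by $-gy(z_j')$ plus a martingale difference of variance $O(g)$. Summing over $k\le\ell$ steps, and calling the martingale $M_k$, we obtain
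$$\bar G_1X_k=y(z_k)-y(z_0)-\sum_{j=1}^k\bigl[\varepsilon_j(G_1-\bar G_1)-|\varepsilon_j|G_2\bigr](z_{j-1})+g\sum_{j=1}^ky(z_j')-M_k.$$
The right side has $L^2$ norm $O(1+h\ell+g\ell)$. Dividing by $\bar G_1$ and restarting at an arbitrary step gives the result. ∎

## 6 Acceptance Rates for the Persistent Uniform

**Proposition 3.** *Fix $K,\tau>0$. Run the persistent uniform algorithm with $\gamma\le m$, with $h$ chosen so that $s=K/\sqrt{2\ln\xi}$, and with epochs of $n_0=\lfloor\tau\xi/h\rfloor$ steps. Then, in the limit:*

*(i) for each $K'>K$, the probability that a given epoch starts with $\mathcal E>K'$ and contains a rejection tends to zero;*

*(ii) the probability that a given epoch contains no rejection tends to $e^{-K}$.*

*Proof.* The map $U$ conserves $\tilde H$, and $W$ depends only on $\phi$. Hence $\mathcal E+W$ is constant during an epoch; this is the telescoping used in [6]. A rejection at step $j+1$ therefore requires, for one of the two signs, that the initial value $\mathcal E_0$ satisfy
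$$\mathcal E_0\le W(U^{\pm1}z_j)-W(z_0)=s\bigl[Q(z_j)-Q(z_0)-b_0(z_0)\bigr]+s\,b_{\pm h}(z_j).\tag{11}$$
Since $gn_0\le\tau$, Lemma 1 shows that the largest modulus of the bracket during the epoch is bounded in $L^2$. As $s\to0$, this term tends to zero in probability.

For the last term, fix $0<\delta<\frac18$. Cover the epoch by $O(\xi^{2\delta})$ blocks of $\ell=\lfloor\xi^{1-2\delta}/h\rfloor$ steps, and put $T=\ell h$. Restarting at the beginning of a block, we have within that block
$$b_{\pm h}(z_j)=B_j(hX_j\pm h)\le\Delta+\sup_{|t|\le T+1}B_0(t).$$
By (8), $\Delta\le1$ in all the blocks, except with probability $O(\xi^{2\delta-1/2})$.

Rice's formula [11] says that the mean number of upcrossings of a level $v$ by $Y$ in unit time is $(2\pi)^{-1}|r''(0)|^{1/2}e^{-v^2/2}$. Hence
$$\Pr\Bigl(\sup_{|t|\le T+1}Y(t)\ge v\Bigr)\lesssim Te^{-v^2/2}.$$
Take $v=\sqrt{2(1+\delta)\ln\xi}$. The sum of these probabilities over the blocks is $O(\xi^{-\delta})$. By (3) and the bound $|\langle b_t\rangle|\le4s$, with probability tending to one the last term of (11) never exceeds $s(v+1+4s)$. This tends to $K\sqrt{1+\delta}$, and taking $\delta$ small proves (i).

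Since $\Pr(\mathcal E_0>K')=e^{-K'}$, part (i) gives the lower bound in (ii). For the upper bound, an epoch without rejections has $|X_\ell|=\ell$. By Proposition 1 this has probability at most $e^{-K\sqrt{1-4\delta}}+o(1)$, and we let $\delta\to0$. ∎

## 7 Comparison of Costs

Throughout this section
$$n_*=V^{1/(2q)}\,\xi\,(\ln\xi)^{1/(2q)}.$$

### 7.1 Linear Operators

**Theorem 1.** *For the free field and integrator of Section 2.1, let $\mathfrak C_{\rm opt}$ be the infimum of the cost (1) over all step sizes $h\le h_0$, all mixing angles, and all exact single-step algorithms. As $V\to\infty$ and then $\xi\to\infty$,*
$$\frac{\mathfrak C_{\rm opt}}{Vn_*}\to c_*=\frac{(eq)^{1/q}}{\lambda}\bigl(2\rho_*^2\sigma_q\bigr)^{1/(2q)}.$$
*This value is attained by the algorithm of Proposition 3 with $K=1/q$, $\tau=\tau_*$ and $\gamma=m^2$. The probability that an epoch of this algorithm contains no rejection tends to $e^{-1/q}$.*

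*Proof of the lower bound.* Fix $0<\delta<\frac18$ and a large $\xi$. Take any sequence of exact algorithms and lags $n$ with $V\to\infty$, and put
$$\Gamma=\max_{p\in\mathfrak S}\frac{\langle1-R_p\rangle}{nh}.$$
Lemma 2 gives $(1-C(n))/n\le h\Gamma+O(V^{-1/3})$, and $V^{-1/3}=o(V^{-1/(2q)})$. It is therefore enough to bound $V^{1/(2q)}h\Gamma$. For large $V$ all soft modes have $\nu_p\le m(1+O(m^2))$. Passing to a subsequence, we may suppose that one of three cases holds throughout.

*Case 1: $s\ge(\ln\xi)^2$.* Take $\ell=\lfloor1/\max(g,h)\rfloor$. Proposition 2 and (7) give $\langle1-R_p\rangle\lesssim(m/s)\lceil n/\ell\rceil$. Combining this with (6),
$$\Gamma\lesssim\min\Bigl(\frac{m\max(1,\gamma)}s,\frac{m^2}\gamma\Bigr)\quad\text{if }n\ge\ell,\qquad \Gamma\lesssim\min\Bigl(\frac m{snh},\,m^2nh\Bigr)\quad\text{if }n<\ell.$$
A minimum is at most the geometric mean, so in either event $\Gamma\lesssim m/s+m^{3/2}s^{-1/2}$. By (2) we have $V^{1/(2q)}h\lesssim s^{1/q}\le s^{1/2}$. Hence
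$$V^{1/(2q)}h\Gamma\lesssim m/\ln\xi+m^{3/2}.$$

*Case 2: $s<(\ln\xi)^2$, and either $\gamma>\xi^{\delta-1}$ or $nh<\xi^{1-\delta}$.* Now (6) gives $\Gamma\lesssim m\xi^{-\delta}$, so
$$V^{1/(2q)}h\Gamma\lesssim m\,\xi^{-\delta}\ln\xi.$$

*Case 3: $s\to s_\infty\le(\ln\xi)^2$, $\gamma\le\xi^{\delta-1}$ and $nh\ge\xi^{1-\delta}$.* Take $\ell$ and $u$ as in Proposition 1. Then $g\ell\le\xi^{-\delta}$ and $\lceil n/\ell\rceil\ell\le n(1+\xi^{-\delta})$. Proposition 1 and (7) give
$$\limsup\Gamma\le\lambda m\bigl(e^{-us_\infty}+O(\xi^{-\delta/30})\bigr).$$
By (2), $V^{1/(2q)}h\to s_\infty^{1/q}\bigl(\rho_*^2\sigma_q(m)\bigr)^{-1/(2q)}$, and $\sigma_q(m)\ge\sigma_q$. The maximum of $s^{1/q}e^{-us}$ over $s\ge0$ is $(equ)^{-1/q}$. Therefore
$$\limsup V^{1/(2q)}h\Gamma\le\frac{m}{c_*\,[(1-4\delta)\ln\xi]^{1/(2q)}}+O\bigl(m\,\xi^{-\delta/30}\ln\xi\bigr).$$

This error term and the bounds in the first two cases are all $o\bigl(m(\ln\xi)^{-1/(2q)}\bigr)$. Letting $\xi\to\infty$ and then $\delta\to0$ proves the lower bound.

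*Proof of the upper bound.* Use the algorithm of Proposition 3 with $\tau=\tau_*$ and $\gamma=m^2$, and take $n=n_0$. If the first epoch has no rejection, $\mathfrak A_p$ differs in norm from $\mathsf R(\nu_phn_0)$ by at most $gn_0\le\tau_*m$. On this event $R_p\to\cos\tau_*$ for all soft modes. On the complementary event $1-R_p\ge0$. Since $n_0/N\to0$, Lemma 2 and Proposition 3 give
$$1-C(n_0)\ge e^{-K}(1-\cos\tau_*)-o(1)=\lambda\tau_*e^{-K}-o(1).$$
Thus $\mathfrak C\le(1+o(1))\,V\xi e^K/(\lambda h)$. Eliminating $h$ by means of (2),
$$\frac{\mathfrak C}{Vn_*}\le(1+o(1))\,\frac{e^KK^{-1/q}}\lambda\bigl(2\rho_*^2\sigma_q\bigr)^{1/(2q)}.$$
At $K=1/q$ the right side tends to $c_*$. The last assertion is Proposition 3(ii). ∎

For leapfrog integration $\sigma_2=2d(2d+1)$, and so
$$\mathfrak C_{\rm opt}\sim\frac1\lambda\sqrt{\frac e2}\;[d(2d+1)]^{1/4}\;V^{5/4}\,\xi\,(\ln\xi)^{1/4}.\tag{12}$$

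In this case the restriction $h\le h_0$ can be dropped. On the event that a given one of the four maps $U^{\pm1}$, $FU^{\pm1}$ is chosen, the law of $z_j'$ is dominated both by $\mu$ and by the image of $\mu$ under that map. The probability of the event is thus at most the integral of the geometric mean of the two densities. This Gaussian integral equals $\prod_p(1+\omega_p^6h^6/64)^{-1/2}$ (compare [6, Proposition 2.4]). For $h>h_0$ it is at most $e^{-cV}$ with $c>0$. By Cauchy–Schwarz $1-C(n)\lesssim(ne^{-cV})^{1/2}$, and the cost is exponentially large.

### 7.2 Quadratic Operators

The cost in [3] is defined through the integrated autocorrelation $1+2A$. Its analogue for a run of $n$ steps, averaged over the operators $\Omega_p$ of the soft modes, is
$$\mathcal I(n)=\frac1{2Nn}\sum_{p\in\mathfrak S}\Bigl\langle\Bigl(\sum_{j=1}^n\Omega_p(j)\Bigr)^2\Bigr\rangle.$$
The work per independent measurement is $V\mathcal I(n)$.

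**Theorem 2.** *There are constants $c_1,c_2>0$, depending only on $d$ and the integrator, with the following property. Fix $\Lambda\ge1$ and put $n=\lceil\Lambda n_*\rceil$. If $\xi$ and then $V$ are sufficiently large, every exact single-step algorithm with $h\le h_0$ has $\mathcal I(n)\ge c_1n_*$, while the algorithm of Proposition 3 with $K=1/q$, $\tau=1$ and $\gamma=m$ has $\mathcal I(n)\le c_2n_*$.*

*Proof.* Let $R_p(i,j)$ be the quantity $R_p$ for the steps between $i$ and $j$. Since $n/N\to0$ as $V\to\infty$, Lemma 2 gives
$$\mathcal I(n)=\frac1{nN}\sum_{i,j=1}^n\sum_{p\in\mathfrak S}\langle R_p(i,j)^2\rangle+o(n_*).\tag{13}$$
All the terms of the sum are non-negative. Suppose $|i-j|\le c_*n_*/4$, and apply Theorem 1 and Lemma 2 to the algorithm restarted at $\min(i,j)$. They show that the average of $\langle R_p(i,j)\rangle$ over soft modes is at least $\frac12$. The average of $\langle R_p(i,j)^2\rangle$ is then at least $\frac14$. Keeping only these pairs in (13) gives the lower bound.

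For the upper bound, consider an epoch without rejections. As $V\to\infty$ the update matrix of a soft mode over this epoch tends to
$$\exp\begin{pmatrix}0&\pm1\\\mp1&-1\end{pmatrix}.$$
This matrix has norm less than some absolute constant $a<1$. Indeed, the corresponding flow decreases the squared length of a vector at twice the square of its second component, and for a non-zero vector that component cannot vanish throughout an interval.

By (2), $n_0$ is of order $n_*$, so the run has a bounded number of epochs for fixed $\Lambda$. By Proposition 3(i), with probability tending to one every epoch that starts with $\mathcal E>1$ is free of rejections. The events $\{\mathcal E>1\}$ for different epochs are independent and have probability $1/e$. All other factors in the update matrix are contractions. Hence, uniformly in $i$, $j$ and $p$,
$$\langle R_p(i,j)^2\rangle\le\bigl(1-(1-a^2)/e\bigr)^{|i-j|/n_0-2}+o(1).$$
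Substituting in (13) gives $\mathcal I(n)\le c\,n_0+o(n_*)$ with an absolute constant $c$. ∎

### 7.3 Mixing Times

Theorem 1 also bounds the time needed to reach equilibrium. There is a constant $c>0$ such that, for large $\xi$ and then large $V$, each $n\le cn_*$ has $C(n)\ge1-10^{-4}$. Some soft mode then has $\omega_p^2\langle(\phi_p(n)-\phi_p(0))^2\rangle\le2\cdot10^{-4}$. Treating the event $-0.1<\omega_p\phi_p(0)\le0$ separately and using Chebyshev's inequality,
$$\Pr\bigl(\phi_p(0)\le0<\phi_p(n)\bigr)\le0.04+0.02.$$
Now condition on $\phi_p(0)\le0$, which gives an initial density of at most $2$ relative to $\mu$. After $n$ steps the event $\phi_p>0$ has probability at most $0.12$, so the total variation distance from $\mu$ exceeds $\frac14$. In particular, the logarithmic factor in the warm-start bound of [7] cannot be removed altogether, by any tuning or by any other exact single-step rule.

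### 7.4 HMC

Consider HMC with fixed $s$ and trajectories of $\lfloor\tau_*\xi/h\rfloor$ steps. By (3) and (4), its energy change is in the limit Gaussian with mean $s^2$ and variance $2s^2$. Its acceptance rate thus tends to $\operatorname{erfc}(s/2)$, as in [3]. The proof of Lemma 2, with the single decision in place of $\varepsilon$, shows that after one trajectory $1-C\to\lambda\tau_*\operatorname{erfc}(s/2)$. The work per unit of $1-C$ for one trajectory is therefore asymptotic to
$$\frac{(\rho_*^2\sigma_q)^{1/(2q)}}{\lambda\,s^{1/q}\operatorname{erfc}(s/2)}\;V^{1+1/(2q)}\,\xi.$$
For $q=2$ this is least at the acceptance rate $0.651$ of [8]. Comparison with (12) shows that the best single-step algorithm is asymptotically more expensive by a factor of about $1.44\,(\ln\xi)^{1/4}$.

## 8 Conclusions

The factor $\xi^{1/2}$ by which L2MC loses to HMC in [3] has two sources. A factor $(\ln\xi)^{1/4}$ is the price of being exact after every step, and for free fields at constant step size and mixing angle no rule avoids it. The rest is due to the memoryless Metropolis test, and the persistent uniform removes all of it. By the criterion (1) no more elaborate rule improves even the leading constant.

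The optimal tuning is expressed in terms of whole epochs. For a second order integrator a fraction $e^{-1/2}\approx0.607$ of them should contain no rejection, and for an integrator of order $q$ the fraction is $e^{-1/q}$. These values do not depend on the lattice dimension or on the error constant of the integrator.

Our results are asymptotic, and we have not estimated the corrections at finite $V$ or $\xi$. The exact constant refers to the criterion (1), for which weak friction is optimal. For quadratic operators we have determined only the order of the cost, and only for runs of a fixed number of autocorrelation times. We have not treated interacting theories, or parameters that vary from step to step.

## A Decay of the Spectral Average

We prove the second bound in (4). Fix $k_2,\dots,k_d$, and let $\omega_-$ and $\omega_+=\sqrt{\omega_-^2+4}$ be the values of $\omega$ at $k_1=0$ and $k_1=\pi$. Changing variables from $k_1$ to $\omega$ gives
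$$\int_0^\pi\omega^{2q}\cos2\omega t\,dk_1=\int_{\omega_-}^{\omega_+}\frac{f(\omega)\cos2\omega t}{\sqrt{(\omega-\omega_-)(\omega_+-\omega)}}\,d\omega,$$
where
$$f(\omega)=\frac{2\omega^{2q+1}}{\sqrt{(\omega+\omega_-)(\omega+\omega_+)}}.$$
Uniformly in $m\le1$ and $k_2,\dots,k_d$, both $f$ and $f'$ are bounded, and $\omega_+-\omega_-$ is bounded away from zero.

Let $|t|$ be large. The intervals of length $1/|t|$ at the two ends contribute $O(|t|^{-1/2})$. On the remaining interval the coefficient of the cosine has supremum and total variation $O(|t|^{1/2})$, so one integration by parts again gives $O(|t|^{-1/2})$. We now integrate over $k_2,\dots,k_d$ and use $\sigma_q(m)\ge\sigma_q>0$. For bounded $|t|$ the estimate follows from $|r|\le1$.

## References

[1] S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth, Hybrid Monte Carlo, *Phys. Lett.* B195 (1987) 216.

[2] A. M. Horowitz, A generalized guided Monte Carlo algorithm, *Phys. Lett.* B268 (1991) 247.

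[3] A. D. Kennedy and B. Pendleton, Cost of the generalised Hybrid Monte Carlo algorithm for free field theory, arXiv:hep-lat/0008020.

[4] R. M. Neal, Non-reversibly updating a uniform [0,1] value for Metropolis accept/reject decisions, arXiv:2001.11950.

[5] M. Creutz, Microcanonical Monte Carlo simulation, *Phys. Rev. Lett.* 50 (1983) 1411.

[6] N. Bou-Rabee, Persistence pays: square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform, arXiv:2610.35781.

[7] S. Oberdörster, High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo, arXiv:2611.21305.

[8] A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna and A. Stuart, Optimal tuning of the hybrid Monte Carlo algorithm, *Bernoulli* 19 (2013) 1501.

[9] F. Chen, L. Lovász and I. Pak, Lifting Markov chains to speed up mixing, *Proc. 31st ACM Symposium on Theory of Computing* (1999) 275.

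[10] S. Apers, F. Ticozzi and A. Sarlette, Lifting Markov chains to mix faster: limits and opportunities, arXiv:1705.08253.

[11] M. R. Leadbetter, G. Lindgren and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*, Springer (1983).

[12] L. Riou-Durand and J. Vogrinc, Metropolis adjusted Langevin trajectories: a robust alternative to Hamiltonian Monte Carlo, arXiv:2202.13230.

[13] C. M. Campos and J. M. Sanz-Serna, Extra chance generalized hybrid Monte Carlo, *J. Comput. Phys.* 281 (2015) 365.

[14] Y. Bu, S. Zou and V. V. Veeravalli, Tightening mutual information-based bounds on generalization error, *IEEE J. Sel. Areas Inf. Theory* 1 (2020) 121.
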